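\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assn}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{rmrk}{Remark}
\newtheorem{thm}{Theorem}

\title{Heavy-Tailed Inputs as a Defense Against\\ Data-Poisoning of Depth-2 Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neuro-Tron trains a single-filter depth-2 network on outputs that an adversary has shifted by at most $\theta$, and is known to reach an error proportional to $\theta$. We ask which input distributions let the unmodified algorithm recover the true weights exactly, even when every output is attacked. Finite variance never does. Infinite variance does, provided that the tails are not too heavy, although the update then has no expectation. For inputs with independent Student $t(\nu)$ coordinates, every convolutional network is recovered when $1<\nu\le2$, and this range is exact for a single gate. For spherical Student inputs in $\R^n$, a single gate is recovered if and only if $\nu_n<\nu\le2$, where $\nu_n=2-\sqrt{8/(\pi n)}+O(1/n)$ is the zero of an explicit integral. Below $\nu_n$, no choice of learning rates and batch sizes converges, even without an attack. The same threshold governs stochastic gradient descent on a noiseless linear model. For ReLU networks with $k$ disjoint patches of size $r$, the window has length asymptotic to $\sqrt{8/(\pi kr)}$ as $r$ grows.
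\end{abstract}

\section{Introduction}

Biggio, Nelson and Laskov \cite{BNL} showed that a few crafted training points can seriously degrade a classifier. Defenses against such data-poisoning are hard to analyze for neural networks of finite width. Karmakar, Mukherjee and Papamarkou \cite{KMP} gave a guarantee for single-filter depth-2 networks. Their algorithm, Neuro-Tron, repeats the update
\[
w\leftarrow w+\eta\,(v-f_w(x))\,Mx ,
\]
where $M$ is a fixed matrix and $v$ is the true output shifted adversarially by at most $\theta$. For symmetric inputs with four finite moments, it reaches an error of order $\theta$.

Two features of that work suggest a closer look at the tails of the input. Its argument that an error of order $\theta$ is unavoidable uses inputs with compact support. Its experiments, meanwhile, show the algorithm working on Student $t(4)$ inputs, and its authors ask whether fewer moments can be tolerated. We ask whether heavy tails can actively help:
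\begin{center}
\emph{Which input distributions make Neuro-Tron immune to the attack?}
\end{center}

Two effects compete. The poison enters the update linearly in $x$, whereas the correction of the current error is quadratic in $x$. So when $\E\norm{x}<\infty=\E\norm{x}^2$, summable learning rates give the adversary finite total influence and may still give the learner infinite total influence. But that influence comes from inputs with $\eta\norm x^2$ of order one, and such inputs can overshoot the target. Decreasing $\eta$ makes them rarer without making them milder. We find the tail index at which overshooting takes over.

\subsection{Related work}

Neuro-Tron descends from GLM-Tron \cite{KKKS} and Convotron \cite{GKM}, and its single-gate version was studied in \cite{KM}. We take from \cite{GKM} the use of parity to linearize a ReLU, and the idea of updating along one patch, which is used there for a patch disjoint from the others. With different algorithms, a single ReLU can be recovered exactly if each output is attacked with probability below $1/2$ \cite{DPT}, and clean covariates improve the rates of linear regression with a fraction of contaminated responses \cite{DGKPX}. Here the algorithm is fixed and no output need be clean.

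Unmodified stochastic gradient descent (SGD) under gradient noise of infinite variance is analyzed in \cite{WGZSE,FHL,Liu,GKS,LLWW}. These results need an integrable stochastic gradient, which for least squares means inputs of finite variance. Our thresholds lie in the range where this fails.

For least squares with rotation-invariant inputs and a constant learning rate, the Lyapunov exponent of SGD is the expected logarithm of the one-step growth of a fixed vector \cite{GSZ,DM}. Damek and Mentemeier \cite{DM} give conditions, including finiteness of all moments, under which some learning rate makes it negative. We use the same logarithmic quantity. Testing a heavy-tailed chain against small positive and negative powers is also an established method \cite{MPW}. We know of no earlier work that proves exact recovery for Neuro-Tron under attack or identifies the thresholds below, even for linear models.

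\subsection{Summary of results and outline}

Theorem~\ref{t1} applies to general sensing matrices. Under a tail condition weaker than finite variance, the error at learning rate $\eta$ is of order at most
\[
\theta\,\big/\,\E\min\{\norm x^2,1/\eta\},
\]
and exact recovery is possible if and only if the variance is infinite. In particular, the fourth moment required in \cite{KMP} is not needed.

The other theorems show how heavy the tails may be. Theorem~\ref{t2} gives the range $1<\nu\le2$ for convolutional networks with independent Student coordinates, whatever the overlap between patches. Theorem~\ref{t3} gives the exact range for a single gate with spherical Student inputs. Theorem~\ref{t4} shows how this range shrinks when the sensing matrices cancel one another. All of our impossibility statements allow arbitrary learning rates and batch sizes.

\paragraph{Outline of the paper.} Section~\ref{setup} defines the model. Section~\ref{results} states the theorems and the four lemmas on which they rest, and Section~\ref{conc} lists open questions. Appendices~\ref{A}--\ref{D} prove the theorems, and Appendix~\ref{E} proves the lemmas.

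\section{Mathematical setup}\label{setup}

Norms are Euclidean or spectral, and $\iota_j$ is the $j$-th standard basis vector. The positive constants $c,C$ may change from line to line.

\begin{dfn}[Networks]
Let $\alpha\in[0,1]$ and $\sigma(y)=\max\{y,\alpha y\}$. Given sensing matrices $A_1,\dots,A_k\in\R^{r\times n}$, put
\[
f_w(x)=\frac1k\sum_{i=1}^k\sigma(w^\top A_ix),\qquad \bar A=\frac1k\sum_{i=1}^kA_i .
\]
The network is a \emph{single gate} if $k=1$ and $A_1=I_n$. It is \emph{convolutional} if the input coordinates are indexed by a finite subset of $\mathbb Z^d$ and $(A_ix)_j=x_{a_i+o_j}$. Here the shifts $a_1<\dots<a_k$ and the offsets $o_1<\dots<o_r$ are listed in lexicographic order.
\end{dfn}

Fix a true filter $w^*$ and a matrix $M\in\R^{r\times n}$. For a single gate we always take $M=I_n$. At step $t$, Neuro-Tron draws $b_t$ fresh independent copies $x_{tj}$ of the input $x$. It receives $v_{tj}=f_{w^*}(x_{tj})+\xi_{tj}$ and sets
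\[
w^{(t+1)}=w^{(t)}+\frac{\eta_t}{b_t}\sum_{j=1}^{b_t}\bigl(v_{tj}-f_{w^{(t)}}(x_{tj})\bigr)Mx_{tj},\qquad \eta_t>0 .
\]
An \emph{attack of size $\theta$} is any choice of $\xi_{tj}\in[-\theta,\theta]$. It may depend on $w^*$, on the current batch and on the history $\F_t$ before that batch. This includes the oracle of \cite{KMP} for every probability of attack. A \emph{schedule} is a deterministic sequence $(\eta_t,b_t)$. In an \emph{adaptive schedule}, $(\eta_t,b_t)$ may depend on $\F_t$.

\begin{dfn}[Immunity]
Neuro-Tron is \emph{immune} if there is a schedule under which $w^{(t)}\to w^*$ almost surely, for every $w^*$, every starting point and every attack of finite size.
\end{dfn}

We write
\[
L=\norm M\,\frac1k\sum_i\norm{A_i},\qquad S(\tau)=\E\min\{\norm x^2,\tau\},\qquad \lambda(\eta)=\eta S(1/\eta),
\]
and assume throughout that $L>0$ and $\Pb(Mx\ne0)>0$.

\begin{assn}[Parity symmetry]\label{a1}
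The inputs $x$ and $-x$ have the same distribution.
\end{assn}

\begin{assn}[Truncated moments dominate the tail]\label{a2}
There are $\mu\in(0,1]$ and $\tau_0>0$ such that, for all $\tau\ge\tau_0$ and all unit vectors $u$,
\[
\E\bigl[(u^\top Mx)(u^\top\bar Ax);\ \norm x^2\le\tau\bigr]\ge\mu LS(\tau),
\qquad
\tau\,\Pb(\norm x^2>\tau)\le\frac{\mu}{20}S(\tau).
\]
\end{assn}

We consider two Student families with $\nu=2s$ degrees of freedom. \emph{Independent Student inputs} have independent $t(\nu)$ coordinates. \emph{Spherical Student inputs} are $x=\sqrt Q\,z$, where $z\sim\mathcal N(0,I_n)$ and $\nu/Q\sim\chi^2_\nu$ are independent. In both families $\Pb(\norm x^2>\tau)\sim c\tau^{-s}$. A spherical input can also be written as $\sqrt R\,\omega$, where $\omega$ is uniform on the unit sphere and $R$ is independent of $\omega$ with density
\begin{equation}\label{dens}
m(y)\,y^{-s-1},\qquad m(y)=m_\infty\Bigl(\frac y{\nu+y}\Bigr)^{s+n/2}.
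\end{equation}
Note that $m$ increases to the constant $m_\infty$.

Finally, let $e^{(t)}=w^{(t)}-w^*$, $g_e=f_{w^*+e}-f_{w^*}$ and $G_e(x)=g_e(x)Mx$. A clean step with one input maps the error $e$ to $e-\eta G_e(x)$. The function $\sigma$ is $1$-Lipschitz and positively homogeneous, and $\sigma(y)-\sigma(-y)=(1+\alpha)y$. Therefore
\begin{equation}\label{basic}
\norm{G_e(x)}\le L\norm e\norm x^2,\qquad G_e(\sqrt y\,x)=yG_e(x),\qquad g_e(x)-g_e(-x)=(1+\alpha)e^\top\bar Ax .
\end{equation}
For $e\neq0$ we write $u=e/\norm e$ and $Y_e=G_e/\norm e$.

\section{Conditions for exact recovery under attack}\label{results}

\subsection{The general theorem}

\begin{thm}[Immunity and infinite variance]\label{t1}
\leavevmode
\begin{enumerate}
\item If $\E\norm x^2<\infty$, then Neuro-Tron is not immune. For every schedule, $w^*$, $w^{(1)}$ and $\theta>0$, some attack of size $\theta$ prevents almost sure convergence to $w^*$.
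\item Under Assumptions~\ref{a1} and~\ref{a2} there are $c,C,\eta_0>0$, independent of $w^*$, $w^{(1)}$ and $\theta\ge0$, such that for $b_t=1$ and $\eta_t=\eta\le\eta_0$,
\[
\E\norm{e^{(T)}}^{1/2}\le C\bigl(1-c\lambda(\eta)\bigr)^{T-1}\norm{e^{(1)}}^{1/2}+C\Bigl(\frac{\theta}{S(1/\eta)}\Bigr)^{1/2}.
\]
\item Under Assumptions~\ref{a1} and~\ref{a2}, if $\E\norm x^2=\infty$, then Neuro-Tron is immune.
\end{enumerate}
\end{thm}

\begin{rmrk}\label{r1}
Assumption~\ref{a2} holds in the following cases.
\begin{enumerate}
\item The matrix $\Sigma=\E xx^\top$ is finite and $M\Sigma\bar A^\top$ has positive definite symmetric part. Then $S$ is bounded and $\tau\Pb(\norm x^2>\tau)\to0$. So two moments suffice for an error of order $\theta$. At failure probability $\delta$, Markov's inequality costs a factor $\delta^{-2}$ here, against $\delta^{-1/2}$ under the four moments of \cite{KMP}.
\item The matrix $M\bar A^\top$ has positive definite symmetric part, and the inputs are Student, of either family, with $\nu\le2$ close enough to $2$. Then $\E[xx^\top;\norm x^2\le\tau]$ is a multiple of $I_n$, and $\tau\Pb(\norm x^2>\tau)/S(\tau)\to1-s$. Taking $M=\bar A$, every network with $\bar A$ of rank $r$ has a window of immunity that contains an interval $(2-\varepsilon,2]$.
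\end{enumerate}
\end{rmrk}

\subsection{Convolutional networks with independent Student inputs}

\begin{thm}\label{t2}
For a convolutional network with independent Student inputs and $M=A_1$, Neuro-Tron is immune whenever $1<\nu\le2$. For a single gate, it is immune if and only if $1<\nu\le2$.
\end{thm}

\subsection{Sharp thresholds for spherical Student inputs}

With $\omega$ uniform on the unit sphere of $\R^n$, define
\[
h_n(y)=\tfrac12\E\log\bigl(1-y(2-y)\omega_1^2\bigr),\qquad H_n(s)=\int_0^\infty h_n(y)\,y^{-s-1}dy\quad(0<s<1).
\]

\begin{thm}[The critical tail index]\label{t3}
There is a unique $\nu_n\in(0,2)$ with $H_n(\nu_n/2)=0$. It satisfies $\nu_n\ge\nu_1=1$ and $\nu_n=2-\sqrt{8/(\pi n)}+O(1/n)$. For a single gate with spherical Student inputs and any $\alpha\in[0,1]$, the following hold.
\begin{enumerate}
\item Neuro-Tron is immune if and only if $\nu_n<\nu\le2$.
\item If $\nu<\nu_n$ and there is no attack, then $\Pb(w^{(t)}\to w^*)=0$ for every $w^*\ne w^{(1)}$ and every adaptive schedule. This remains true at $\nu=\nu_n$ if $w^*=0$ or $\alpha=1$.
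\end{enumerate}
\end{thm}

For wider networks, the relevant quantity is the cancellation among the sensing matrices. When $\bar A$ has rank $r$, put
\[
\kappa(u)=\frac{\frac1k\sum_i\norm{A_i^\top u}}{\norm{\bar A^\top u}}\ge1,\qquad \kappa_+=\max_{u\ne0}\kappa(u),\qquad\kappa_-=\min_{u\ne0}\kappa(u).
\]

\begin{thm}[Length of the window]\label{t4}
There are absolute constants $C_*$ and $r_0$ with the following property. Let $\alpha=0$ and $r\ge r_0$, let $\bar A$ have rank $r$, and let $M=(\bar A\bar A^\top)^{-1}\bar A$. Suppose that the inputs are spherical Student with $\nu\le2$.
\begin{enumerate}
\item If $(2-\nu)\kappa_+\sqrt r\le\sqrt{8/\pi}-C_*/\sqrt r$, then Neuro-Tron is immune.
\item If $(2-\nu)\kappa_-\sqrt r\ge\sqrt{8/\pi}+C_*/\sqrt r$, then it is not. More precisely, for every $w^*$ there are $d_0,p>0$ such that, with no attack and under every adaptive schedule,
\[
\Pb\Bigl(\inf_t\norm{e^{(t)}}< d_0\Bigr)\le\bigl(d_0/\norm{e^{(1)}}\bigr)^p .
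\]
\end{enumerate}
\end{thm}

\begin{rmrk}
\leavevmode
\begin{enumerate}
\item For $k$ disjoint patches, $\kappa_+=\kappa_-=\sqrt k$. The window then has length $(1+O(r^{-1/2}))\sqrt{8/(\pi kr)}$, uniformly in $k$.
\item For a single gate with $\alpha=1$, Neuro-Tron is SGD for least squares. By Theorems~\ref{t1} and~\ref{t3}, some schedule makes SGD solve a noiseless linear model with spherical Student inputs if and only if $\nu>\nu_n$. In the plane, $h_2(y)=\log\max\{|1-y/2|,y/2\}$, which gives $\nu_2\approx1.25$.
\item In the positive parts of Theorems~\ref{t2}--\ref{t4} with $\nu<2$, one may take $b_t=1$ and the summable rates $\eta_t=t^{-2/\nu}$. A small constant rate gives an error of order at most $\theta\eta^{1-\nu/2}$, in the sense of Lemma~\ref{l1}.
\item These thresholds belong to the algorithm. They do not constrain methods that clip, normalize or discard inputs.
\end{enumerate}
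\end{rmrk}

\subsection{Sketch of the proofs}

Since the update may have no mean, we measure the error by a small power. For $0<p\le1/2$, call $V:\R^r\to[0,\infty)$ a \emph{$p$-gauge} if
\[
c\norm e^p\le V(e)\le C\norm e^p,\qquad |V(e+d)-V(e)|\le C\min\{\norm d^p,\norm e^{p-1}\norm d\}.
\]
Finite sums of $p$-th powers of norms are $p$-gauges. So is $\Phi(\norm e^p)$ for any increasing bi-Lipschitz $\Phi$ with $\Phi(0)=0$. The first lemma shows that contraction of a gauge on clean data controls every attack.

\begin{lemma}\label{l1}
Let $\theta>0$, $b_t=1$ and $N=L\eta\norm x^2$. Let $V$ be a $p$-gauge such that, for all $\eta\le\eta_0$,
\begin{align}
\E\min\{N,\sqrt N\}&\le C\lambda(\eta),\label{tail}\\
\E V(e-\eta G_e(x))&\le(1-c\lambda(\eta))V(e)\quad\text{whenever }\norm e\ge\theta/S(1/\eta).\label{drift}
\end{align}
Then, under any attack of size $\theta$, a constant rate $\eta\le\eta_0$ gives
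\[
\E\norm{e^{(T)}}^p\le C'(1-c'\lambda(\eta))^{T-1}\norm{e^{(1)}}^p+C'\bigl(\theta/S(1/\eta)\bigr)^p .
\]
Here $c',C'$ depend on $\theta$ and $w^*$ only through the constants in the hypotheses. Moreover, $e^{(t)}\to0$ almost surely if
\begin{equation}\label{sched}
\eta_t\downarrow0,\qquad\sum_t\lambda(\eta_t)=\infty,\qquad\sum_t\lambda(\eta_t)S(1/\eta_t)^{-p}<\infty .
\end{equation}
\end{lemma}

For Student inputs with $\nu<2$, small learning rates lead to a jump process in place of a differential equation. Let $\omega$ be uniform on the sphere in the spherical case, and uniform on $\{\pm\iota_1,\dots,\pm\iota_n\}$ in the independent case. Define
\[
\cL V(e)=\E_\omega\int_0^\infty\bigl[V(e-yG_e(\omega))-V(e)\bigr]y^{-s-1}dy .
\]

\begin{lemma}\label{l2}
Let the inputs be Student with $1<\nu<2$. Suppose that for each $w^*$ there are a gauge $V$ and $c>0$ with $\cL V\le-cV$. Then the hypotheses of Lemma~\ref{l1} hold for every $w^*$ and $\theta>0$, and Neuro-Tron is immune with $\eta_t=t^{-2/\nu}$ and $b_t=1$.
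\end{lemma}

For the converses, we add the inputs of a batch one at a time. A partial update $v$ is moved to $v-\tau Y_e(x)$, where $e$ is the error at the start of the batch. An expansion inequality that holds for all $v$ and all $\tau$ therefore covers every batch size and learning rate.

\begin{lemma}\label{l3}
Let the inputs be spherical Student with $\nu<2$, let $M\bar A^\top=I_r$, and let there be no attack. There is $\tau_1>0$ such that for every $c>0$ some $p>0$ has the following property. If $e\ne0$ satisfies
\begin{equation}\label{expand}
\E\log\norm{v-\tau Y_e(x)}\ge c\tau^s\quad\text{for all unit $v$ and all }0<\tau\le\tau_1,
\end{equation}
then $\E[\norm{e^{(t+1)}}^{-p}\mid\F_t]\le\norm{e^{(t)}}^{-p}$ when $e^{(t)}=e$, under every adaptive schedule.
\end{lemma}

At a critical index there is no margin in \eqref{expand}, and we use the following instead.

\begin{lemma}\label{l4}
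Consider a single gate with $w^*=0$, no attack, and Student inputs with $\nu<2$. Let $|\cdot|$ be either the Euclidean norm or the absolute value of the first coordinate. Suppose that $\E\log|v-\tau Y_e(x)|\ge\log|v|$ whenever $e\ne0$, $\tau>0$ and $|v|>0$. If $|e^{(1)}|>0$, then $\Pb(e^{(t)}\to0)=0$ under every adaptive schedule.
\end{lemma}

We also use two facts about logarithms. The first is the classical integral
\begin{equation}\label{cot}
\int_0^\infty\log|1-y|\,y^{-s-1}dy=\frac\pi s\cot(\pi s)\qquad(0<s<1).
\end{equation}
For the second, let $v$ be a unit vector and $\ell(y)=\log\norm{v-yY}$. Then $\ell(y)$ lies between $\log\bigl|1-y\norm Y\bigr|$ and $\log(1+y\norm Y)$. Rescaling $y$ gives
\begin{equation}\label{logb}
\int_0^\infty(|\ell|+\ell^2)\exp(s|\ell|/2)\,y^{-s-1}dy\le C_s\norm Y^s .
\end{equation}
Since $|\exp(p\ell)-1-p\ell|\le p^2\ell^2\exp(p|\ell|)$, it follows that, uniformly in $e\neq0$ and $p\le s/2$,
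\begin{equation}\label{gam}
\cL\norm{\cdot}^p(e)=\bigl(p\,\Gamma(e)+O(p^2)\bigr)\norm e^p,\qquad
\Gamma(e):=\E_\omega\int_0^\infty\log\norm{u-yY_e(\omega)}\,y^{-s-1}dy .
\end{equation}

\section{Conclusion}\label{conc}

Inputs of infinite variance can remove the effect of bounded output-poisoning on Neuro-Tron, within a window of tail indices. We determined this window exactly for a single gate under both Student families, and asymptotically for disjoint patches under spherical inputs.

Three questions remain open. The first is to close the gap in Theorem~\ref{t4} when $\kappa_-<\kappa_+$. The second is whether the converse in Theorem~\ref{t2} extends to every convolutional network. The third is to find the best rate of convergence that a schedule can achieve inside the window.

\begin{thebibliography}{99}\small
\bibitem{BNL} B. Biggio, B. Nelson, P. Laskov, Poisoning attacks against support vector machines, ICML, 2012.
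\bibitem{KMP} S. Karmakar, A. Mukherjee, T. Papamarkou, Depth-2 neural networks under a data-poisoning attack, arXiv:2005.01699.
\bibitem{KKKS} S. Kakade, A. Kalai, V. Kanade, O. Shamir, Efficient learning of generalized linear and single index models with isotonic regression, NeurIPS, 2011.
\bibitem{GKM} S. Goel, A. Klivans, R. Meka, Learning one convolutional layer with overlapping patches, ICML, 2018.
\bibitem{KM} S. Karmakar, A. Mukherjee, Provable training of a ReLU gate with an iterative non-gradient algorithm, arXiv:2005.04211.
\bibitem{DPT} I. Diakonikolas, J. Park, C. Tzamos, ReLU regression with Massart noise, arXiv:2109.04623.
\bibitem{DGKPX} I. Diakonikolas, C. Gao, D. Kane, A. Pensia, D. Xie, Robust regression with adaptive contamination in response: optimal rates and computational barriers, arXiv:2604.04228.
\bibitem{WGZSE} H. Wang, M. G\"urb\"uzbalaban, L. Zhu, U. \c{S}im\c{s}ekli, M. Erdogdu, Convergence rates of stochastic gradient descent under infinite noise variance, arXiv:2102.10346.
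\bibitem{FHL} I. Fatkhullin, F. H\"ubler, G. Lan, Can SGD handle heavy-tailed noise?, arXiv:2508.04860.
\bibitem{Liu} Z. Liu, In-expectation convergence of stochastic gradient methods under heavy-tailed noise, arXiv:2606.00520.
\bibitem{GKS} B. Glowacki, R. Kulik, P. Soulier, Convergence of stochastic gradient descent with mini-batching and infinite variance, arXiv:2605.07184.
\bibitem{LLWW} X. Li, Q. Lei, Z. Wei, W. B. Wu, Exact tail laws for nonlinear SGD with infinite-variance gradients, arXiv:2610.23750.
\bibitem{GSZ} M. G\"urb\"uzbalaban, U. \c{S}im\c{s}ekli, L. Zhu, The heavy-tail phenomenon in SGD, ICML, 2021.
\bibitem{DM} E. Damek, S. Mentemeier, Analysing heavy-tail properties of stochastic gradient descent by means of stochastic recurrence equations, arXiv:2403.13868.
\bibitem{MPW} M. Menshikov, S. Popov, A. Wade, Non-homogeneous Random Walks, Cambridge University Press, 2016.
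\bibitem{RS} H. Robbins, D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in: Optimizing Methods in Statistics, 1971.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{t1}}\label{A}

\paragraph{Part 1 when $\sum_t\eta_t=\infty$.}
Choose a unit vector $a$ with $\E|a^\top Mx|>0$, and use the attack $\xi=\theta\,\mathrm{sgn}(a^\top Mx)$. Choose $\varepsilon>0$ so small that $Z=\theta|a^\top Mx|-\varepsilon L\norm x^2$ has mean $\zeta>0$. When $\norm{e^{(t)}}\le\varepsilon$, \eqref{basic} gives
\[
a^\top(e^{(t+1)}-e^{(t)})\ge\frac{\eta_t}{b_t}\sum_jZ(x_{tj}).
\]
Split time into consecutive finite blocks, on each of which $\sum\eta_t\ge1$. The sum of the right side over a block is $(\sum\eta_t)X$, where $X$ is a convex combination of copies of $Z$.

Take $K>0$ with $\E(Z-K)_+\le\zeta/4$. By convexity $\E(X-K)_+\le\zeta/4$. Hence $\zeta=\E X\le\zeta/2+K\Pb(X>\zeta/2)+\zeta/4$, so $\Pb(X>\zeta/2)\ge\zeta/(4K)$. The blocks are independent, so almost surely $X>\zeta/2$ in infinitely many of them. This excludes $e^{(t)}\to0$.

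\paragraph{Part 1 when $\sum_t\eta_t<\infty$.}
Put $N_t=L\eta_tb_t^{-1}\sum_j\norm{x_{tj}}^2$ and choose $T$ with $\E\sum_{t>T}N_t\le1/4$. The adversary acts at most once: it adds $\theta$ to the first output of step $T$ if that step would otherwise end at $w^*$. Then $e^{(T+1)}\ne0$ whenever $Mx_{T1}\ne0$. Independently of this event, $\sum_{t>T}N_t\le1/2$ with probability at least $1/2$. When both occur, every later error has norm at least $\norm{e^{(T+1)}}\prod_{t>T}(1-N_t)\ge\norm{e^{(T+1)}}/2>0$.

\paragraph{Part 2.}
Let $\tau=1/(L\eta)\ge\tau_0$, $N=\norm x^2/\tau$ and $Y=\eta Y_e(x)$, so that $\norm Y\le N$. On $\{N\le1\}$ we use the concavity bound
\[
\norm{u-Y}^{1/2}=(1-2\ip uY+\norm Y^2)^{1/4}\le1-\tfrac12\ip uY+\tfrac14N^2 .
\]
On $\{N>1\}$ we use $\norm{u-Y}^{1/2}\le1+\sqrt N$. The event $\{N\le1\}$ is invariant under $x\mapsto-x$. So \eqref{basic} and the two assumptions give $\E[\ip uY;N\le1]\ge\mu S(\tau)/(2\tau)$, and
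\[
\E\norm{u-Y}^{1/2}\le1-\frac{\mu S(\tau)}{4\tau}+\E\min\{N^2,\sqrt N\}.
\]

Let $\varepsilon=\mu/20$. Since $S'(y)=\Pb(\norm x^2>y)$ almost everywhere, $S(y)/y^\varepsilon$ is nonincreasing for $y\geq\tau_0$. Therefore
\[
\Pb(N>y)\le\frac{\varepsilon S(\tau y)}{\tau y}\le\frac{\varepsilon S(\tau)}{\tau y}\max\{1,y^\varepsilon\}\qquad(y\ge\tau_0/\tau).
\]
For large $\tau$ it follows that
\begin{align*}
\E\min\{N^2,\sqrt N\}&=\int_0^12y\,\Pb(N>y)\,dy+\int_1^\infty\frac{\Pb(N>y)}{2\sqrt y}\,dy\\
&\le\frac{\tau_0^2}{\tau^2}+\Bigl(2\varepsilon+\frac{\varepsilon}{1-2\varepsilon}\Bigr)\frac{S(\tau)}\tau\le\frac{\mu S(\tau)}{5\tau}.
\end{align*}
Now $S(\tau)/\tau=\lambda(L\eta)$ is within a constant factor of $\lambda(\eta)$. So \eqref{drift} holds for $V=\norm\cdot^{1/2}$, all $e$ and all $w^*$. Condition \eqref{tail} follows from $\min\{N,\sqrt N\}\le\min\{N,1\}+\min\{N^2,\sqrt N\}$. Lemma~\ref{l1} gives the claim for $\theta>0$, and letting $\theta\downarrow0$ gives it for $\theta=0$.

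\paragraph{Part 3.}
As $S$ is unbounded, there are rates $\eta_{[j]}\downarrow0$ with $S(1/\eta_{[j]})\ge2^j$. Use $\eta_{[j]}$ for $\lceil1/\lambda(\eta_{[j]})\rceil$ consecutive steps. Since $\lambda\le1$, each such stage contributes between $1$ and $2$ to $\sum_t\lambda(\eta_t)$. So \eqref{sched} holds. \qed

\section{Proof of Theorem \ref{t2}}\label{B}

For a symmetric invertible matrix $D$, the substitution
\begin{equation}\label{change}
w\mapsto Dw,\qquad A_i\mapsto D^{-1}A_i,\qquad M\mapsto DM
\end{equation}
maps runs of Neuro-Tron to runs of Neuro-Tron, so it preserves immunity. In this appendix $D=\mathrm{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^r)$ for a small $\varepsilon>0$.

Lexicographic order is translation invariant. So if $a_1+o_j=a_i+o_{j'}$, then either $(i,j')=(1,j)$ or $j'<j$, and each $j'$ occurs for at most one $i$.

\paragraph{Immunity for $\nu=2$.}
By this observation, $M\bar A^\top$ is lower triangular with diagonal entries $1/k$. Thus $DM\bar A^\top D^{-1}\to I_r/k$ as $\varepsilon\to0$. After \eqref{change}, Theorem~\ref{t1} applies by Remark~\ref{r1}.

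\paragraph{Immunity for $1<\nu<2$.}
We have $G_e(\pm\iota_l)=0$ unless $l=a_1+o_j$ for some $j$. In that case,
\[
G_e(\pm\iota_l)=\frac1k(\rho_{j\pm}e_j+\zeta_{j\pm})\iota_j,\qquad|\zeta_{j\pm}|\le\sum_{j'<j}|e_{j'}| .
\]
Here $\rho_{j\pm}\in[0,1]$ is the difference quotient of $\sigma$ between $\pm w_j^*$ and $\pm(w_j^*+e_j)$, taken to be $(1+\alpha)/2$ if $e_j=0$. We have $\rho_{j+}+\rho_{j-}=1+\alpha$. With $q=De$, the perturbation satisfies $|\varepsilon^j\zeta_{j\pm}|\le r\varepsilon\norm q$.

For $\gamma\in[0,1]$, let
\[
\Psi_\gamma(q)=\sum_j(q_j^2+\gamma^2\norm q^2)^{p/2},\qquad
I_j^\gamma(q,\rho,\zeta)=\int_0^\infty\bigl[\Psi_\gamma(q-y(\rho q_j+\zeta)\iota_j)-\Psi_\gamma(q)\bigr]y^{-s-1}dy .
\]
For $\gamma>0$, the function $V(e)=\Psi_\gamma(De)$ is a $p$-gauge, and
\[
\cL V(e)=\frac{1}{2nk^s}\sum_{j,\pm}I_j^\gamma(q,\rho_{j\pm},\varepsilon^j\zeta_{j\pm}).
\]
As $I_j^\gamma$ is homogeneous of degree $p$ in $(q,\zeta)$, it suffices to bound this sum by a negative constant when $\norm q=1$. We choose $p$, $\gamma$ and $\varepsilon$ in turn.

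Since $s>1/2$, \eqref{cot} and \eqref{logb} give $c_p:=-\int_0^\infty(|1-y|^p-1)y^{-s-1}dy>0$ for small $p$. For such a $p$,
\[
\sum_{j,\pm}I_j^0(q,\rho_{j\pm},0)=-c_p\sum_j|q_j|^p(\rho_{j+}^s+\rho_{j-}^s)\le-c_p .
\]

Next keep $\zeta=0$. For $y\le1/2$, the jump multiplies each $q_i^2+\gamma^2\norm q^2$ by a factor in $[(1-y)^2,1]$. So the bracket in $I_j^\gamma$ is $O(y)$, uniformly in $\gamma$. For all $y$, the brackets for $\gamma$ and for $0$ differ by at most $C\gamma^p(1+y)^p$. By dominated convergence, $I_j^\gamma(q,\rho,0)\to I_j^0(q,\rho,0)$ uniformly as $\gamma\to0$. Fix $\gamma>0$ so that the sum is at most $-c_p/2$.

For this $\gamma$, the gauge bounds and dominated convergence show that $I_j^\gamma$ is continuous on the compact set $\{\norm q=1,\ \rho\in[0,1],\ |\zeta|\le1\}$. So for small $\varepsilon$ the perturbed sum is at most $-c_p/4$. Lemma~\ref{l2} gives immunity.

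\paragraph{The converse for a single gate.}
Theorem~\ref{t1} excludes $\nu>2$. Let $\nu\le1$ and $w^*=0$. A $t(\nu)$ variable is a standard Cauchy variable $X$ times an independent positive scale. Indeed, for $\nu<1$ a $\chi^2_\nu$ variable is the product of independent $\chi^2_1$ and $\mathrm{Beta}(\nu/2,(1-\nu)/2)$ variables.

Poisson's formula gives, for every complex $\zeta$,
\[
\E\log|X-\zeta|=\tfrac12\log\bigl((\mathrm{Re}\,\zeta)^2+(|\mathrm{Im}\,\zeta|+1)^2\bigr)\ge\log|\zeta| .
\]
By factoring, $\E\log|P(X)|\ge\log|P(0)|$ for every polynomial $P$.

By parity, $Y_e(x)=\sigma(\ip ux)x$ has the law of $\rho\ip uxx$, where $\rho$ is independent of $x$ and equals $1$ or $\alpha$ with equal probability. Condition on $\rho$, on $x_2,\dots,x_n$ and on the scale of $x_1$. Then $v_1-\tau\rho\ip uxx_1$ is a polynomial in $X$ with constant term $v_1$. So Lemma~\ref{l4} applies to the first coordinate, and Neuro-Tron is not immune. \qed

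\section{Proof of Theorem \ref{t3}}\label{C}

\paragraph{The threshold.}
For a unit vector $u$,
\begin{equation}\label{sq}
\norm{u-y\ip u\omega\omega}^2=1-\ip u\omega^2+\ip u\omega^2(1-y)^2 .
\end{equation}
Hence $h_n(y)=\E\log\norm{u-y\ip u\omega\omega}$, and $h_n$ is negative on $(0,2)$ and positive on $(2,\infty)$. So the continuous function $2^sH_n(s)=\int h_n(y)(y/2)^{-s}\,dy/y$ is strictly decreasing. It tends to $-\infty$ as $s\uparrow1$, because $h_n(y)\sim-y/n$ at $0$.

Also $\norm{u-y\ip u\omega\omega}\ge|1-y\ip u\omega^2|$, with equality when $n=1$. By \eqref{cot}, $H_n(1/2)\ge0=H_1(1/2)$. Thus $\nu_n$ exists, is unique, and satisfies $\nu_n\ge\nu_1=1$. Its asymptotic form follows from part 1 and Theorem~\ref{t4} with $k=1$. The proof of that theorem does not use this one.

\paragraph{Immunity for $\nu_n<\nu\le2$.}
The case $\nu=2$ follows from Theorem~\ref{t1}, so let $\nu_n<\nu<2$. Write $Y_e(\omega)=\rho(\omega)\ip u\omega\omega$, where $\rho(\omega)\in[\alpha,1]$ is a difference quotient of $\sigma$ and $\rho(\omega)+\rho(-\omega)=1+\alpha$.

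Let $\Omega_e=\{\omega:|\ip{w^*}\omega|\le\norm e\}$ if $w^*\ne0$, and let $\Omega_e$ be empty if $w^*=0$. Almost surely outside $\Omega_e$, we have $\{\rho(\omega),\rho(-\omega)\}=\{1,\alpha\}$. Moreover, $\Pb(\Omega_e)\to0$ as $e\to0$. For large $e$ we use
\[
|\rho(\omega)-\sigma'(\ip u\omega)|\le\frac{2\norm{w^*}}{\norm e\,|\ip u\omega|}.
\]
So $\rho(\omega)^s+\rho(-\omega)^s\to1+\alpha^s$ in probability, uniformly in $u$, both as $\norm e\to0$ and as $\norm e\to\infty$.

The function $F(\omega)=\int_0^\infty\log\norm{u-y\ip u\omega\omega}\,y^{-s-1}dy$ is even, is bounded by \eqref{logb}, and has mean $H_n(s)$. Rescaling $y$ shows that in both limits
\[
\Gamma(e)=\tfrac12\E\bigl[(\rho(\omega)^s+\rho(-\omega)^s)F(\omega)\bigr]\longrightarrow\tfrac12(1+\alpha^s)H_n(s)<0 .
\]
By \eqref{gam}, there are $p>0$ and $0<d_0<d_1$ such that $\cL\norm\cdot^p(e)\le-c\norm e^p$ whenever $\norm e\notin[d_0,d_1]$.

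To cover the remaining annulus, take the gauge
\[
V(e)=\min\{\norm e,d_0\}^p+\gamma\norm e^p,\qquad\gamma>0 .
\]
This is a concave function of $\norm e^p$ with slope at least $\gamma$. So $\cL V(e)\le-c\gamma\norm e^p$ outside the annulus.

Inside the annulus, no jump increases the first summand. Put $\varepsilon=d_0/(4d_1)$ and consider the pairs $(\omega,y)$ with
\[
1-\ip u\omega^2\le\varepsilon^2,\qquad\rho(\omega)\ge\tfrac12,\qquad|1-y\rho(\omega)|\le\varepsilon .
\]
Since $\rho\ge1/2$ at one of $\pm\omega$, their measure under $\Pb(d\omega)\,y^{-s-1}dy$ is bounded below, uniformly in $e$. By \eqref{sq}, each of these jumps ends at norm less than $d_0/2$. Hence $\cL V(e)\le-c+C\gamma$ on the annulus, with $c,C$ independent of $\gamma$. For small $\gamma$ we obtain $\cL V\le-c'V$ everywhere, and Lemma~\ref{l2} applies.

\paragraph{A comparison between directions.}
We claim that for all unit vectors $u,v$ and all $y>0$,
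\begin{equation}\label{dir}
\E\log\norm{v-y\ip u\omega\omega}\ge h_n(y).
\end{equation}
For $n=1$ this follows from $1+y\ge|1-y|$. For $n\ge2$, write the projection of $\omega$ on a plane containing $u$ and $v$ as $\sqrt B\,\omega'$. Here $\omega'$ is uniform on the unit circle and independent of $B$. Expanding the square gives
\[
\norm{v-y\ip u\omega\omega}^2=1-B+B\norm{v-y\ip u{\omega'}\omega'}^2 .
\]
By the double-angle formulas, $\ip u{\omega'}\omega'$ is uniform on the circle with center $u/2$ and radius $1/2$. Given $B$, the expectation in \eqref{dir} is therefore the mean of $q\mapsto\frac12\log(1-B+B\norm q^2)$ over the circle with center $v-yu/2$ and radius $y/2$.

This function is radial and subharmonic in the plane. Its mean over a circle of fixed radius is then a radial subharmonic function of the center, and so is nondecreasing in the norm of the center. That norm is smallest when $v=u$, which proves \eqref{dir}.

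\paragraph{Failure for $\nu\le\nu_n$.}
The function $m$ in \eqref{dens} is increasing, and $h_n$ changes sign only at $2$. Hence, for every $\tau>0$,
\begin{equation}\label{cross}
\E h_n(\tau R)=\tau^s\int_0^\infty h_n(y)\,m(y/\tau)\,y^{-s-1}dy\ge\tau^sm(2/\tau)H_n(s)\ge0 .
\end{equation}
Pair $\omega$ with $-\omega$, and on $\Omega_e$ replace the values $\rho(\pm\omega)$ by $1$ and $\alpha$. The density of $\tau R$ is at most $m_\infty\tau^sy^{-s-1}$. So by \eqref{logb}, the replacement changes $\E\log\norm{v-\tau Y_e(x)}$ by at most $C\tau^s\Pb(\Omega_e)$. From \eqref{dir} and \eqref{cross}, for every unit $v$,
\begin{align*}
\E\log\norm{v-\tau Y_e(x)}&\ge\tfrac12\E\bigl[h_n(\tau R)+h_n(\alpha\tau R)\bigr]-C\tau^s\Pb(\Omega_e)\\
&\ge\tau^s\bigl(\tfrac12m(2/\tau)H_n(s)-C\,\Pb(\Omega_e)\bigr).
\end{align*}
If $w^*=0$, this is nonnegative and Lemma~\ref{l4} applies. If $\alpha=1$, the dynamics of the error do not depend on $w^*$. This settles the case $\nu=\nu_n$.

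If $\nu<\nu_n$, then $H_n(s)>0$, so \eqref{expand} holds for all nonzero $e$ in some ball around $0$. Almost surely no iterate equals $w^*$, because for $v\ne0$ the equation $v=\tau RY_e(\omega)$ holds for at most one value of $R$. Start $\norm{e^{(t)}}^{-p}$ at any time $T$ and stop it when the error is first outside the ball. By Lemma~\ref{l3}, given $\F_T$ this is a nonnegative supermartingale, so it is almost surely bounded. A union over $T$ gives $\Pb(e^{(t)}\to0)=0$. Theorem~\ref{t1} excludes immunity for $\nu>2$, which completes the proof. \qed

\section{Proof of Theorem \ref{t4}}\label{D}

Apply \eqref{change} with $D=(\bar A\bar A^\top)^{1/2}$. This leaves $\kappa_\pm$ unchanged and lets us assume that $\bar A\bar A^\top=I_r$ and $M=\bar A$. The case $\nu=2$ follows from Theorem~\ref{t1}, so let $\nu<2$. Below, $C$, $C_1$ and the constants implied by $O(\cdot)$ are absolute.

\paragraph{An expansion.}
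Fix $e\ne0$ and a unit vector $v$. For $z\sim\mathcal N(0,I_n)$, put
\[
\bar z=\bar Az\sim\mathcal N(0,I_r),\qquad g=\frac{g_e(z)}{\norm e},\qquad\kappa=\kappa(u),\qquad Z=\frac{g\bar z}{\kappa\sqrt r},\qquad a=\norm Z .
\]
By \eqref{basic}, $\E Z=u/(2\kappa\sqrt r)$. Since $|g|\le\frac1k\sum_i|u^\top A_iz|$, Minkowski's inequality gives $\E g^8\le C\kappa^8$. By the Cauchy--Schwarz inequality, $\E a^4\le C$ and $\E a=\E|g|/\kappa+O(r^{-1/2})$.

The ReLU satisfies $|\sigma(y)-\sigma(y')|+|\sigma(-y)-\sigma(-y')|=|y-y'|$. Pairing $z$ with $-z$ therefore gives $\E|g|\le\kappa/\sqrt{2\pi}$. In the other direction, $\E f_u(z)=\kappa/\sqrt{2\pi}$ and $\E|g-f_u(z)|\le2\kappa_+\norm{w^*}/\norm e$. Thus
\begin{equation}\label{mean}
\E a\le\frac1{\sqrt{2\pi}}+\frac C{\sqrt r},\qquad\text{and}\qquad
\E a\ge\frac1{\sqrt{2\pi}}-\frac C{\sqrt r}\ \text{ if }\norm e\ge d_0:=1+\kappa_+\sqrt r\norm{w^*}.
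\end{equation}

Let $h(y)=\E\log\norm{v-yZ}$ and $h_0(y)=\frac12\E\log(1+y^2a^2)$. Put $\phi=\mathrm{sgn}(g)\ip v{\bar z}/\norm{\bar z}$ and $q=2ya/(1+y^2a^2)$. Then $a\phi=\ip vZ$ and
\[
\log\norm{v-yZ}=\tfrac12\log(1+y^2a^2)+\tfrac12\log(1-q\phi).
\]
We have $q\le\min\{1,2ya\}$, $|q-2ya|\le y^2a^2$ and $|\log(1-q\phi)+q\phi|\le q^2\phi^2/(1-|\phi|)$. Also $\E\phi^2\le1/r$, and
\[
\E\frac{\phi^4}{(1-|\phi|)^2}\le4\,\E\frac{\bar z_1^4}{(\bar z_2^2+\dots+\bar z_r^2)^2}=\frac{12}{(r-3)(r-5)} .
\]
These bounds and the Cauchy--Schwarz inequality, applied separately for $y\le1$ and $y>1$, give
\begin{equation}\label{exp}
\Bigl|h(y)-h_0(y)+\frac{\ip uv}{2\kappa\sqrt r}\,y\,\mathbf 1_{y\le1}\Bigr|\le\frac C{\sqrt r}\min\{y^2,1\}.
\end{equation}
Finally, $0\le h_0(y)\le\frac12\log(1+Cy^2)$ and $\int_0^\infty h_0(y)y^{-2}dy=\frac\pi2\E a$. Differentiating in the exponent gives
\begin{equation}\label{int}
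\int_0^\infty h_0(y)y^{-s'-1}dy=\frac\pi2\E a+O(1-s')\qquad(1/2\le s'\le1).
\end{equation}

\paragraph{Part 1.}
The hypothesis implies $1-s\le r^{-1/2}$, and in particular $\nu>1$. Take $v=u$. By \eqref{mean}--\eqref{int},
\[
\int_0^\infty h(y)y^{-s-1}dy\le\sqrt{\frac\pi8}+\frac C{\sqrt r}-\frac1{(2-\nu)\kappa\sqrt r}\le-\frac1{\sqrt r}
\]
when $C_*$ is large enough. By homogeneity, $\Gamma(e)$ equals this integral times $(\kappa\sqrt r)^s/\E\norm z^{2s}$. So $\sup_{e\ne0}\Gamma(e)<0$. By \eqref{gam}, Lemma~\ref{l2} applies with $V=\norm\cdot^p$ for small $p$.

\paragraph{Part 2.}
Define $s_0\ge s$ by $2(1-s_0)\kappa_-\sqrt r=\sqrt{8/\pi}+C_*/\sqrt r$. If $r_0$ is large in terms of $C_*$, then $1-s_0\le r^{-1/2}$. Let $\norm e\ge d_0$ and put $\tilde h(y)=h(y)-r^{-1/2}\mathbf 1_{y\ge1}$. This function also satisfies \eqref{exp}. We claim that
\begin{equation}\label{tails}
\int_{y_0}^\infty\tilde h(y)\,y^{-s_0-1}dy\ge0\qquad\text{for every }y_0\ge0 .
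\end{equation}
By \eqref{mean} and the Paley--Zygmund inequality, $h_0(y)\ge\min\{y^2,1\}/C$. So \eqref{exp} gives $\tilde h(y)\ge0$ for $y\ge C_1/\sqrt r$, which proves the claim for $y_0\ge C_1/\sqrt r$. For smaller $y_0$ we have $\int_0^{y_0}h_0(y)y^{-s_0-1}dy\le C/\sqrt r$. By \eqref{mean}--\eqref{int}, the integral in \eqref{tails} is then at least
\[
\sqrt{\frac\pi8}-\frac C{\sqrt r}-\frac1{2(1-s_0)\kappa_-\sqrt r}.
\]
This is nonnegative when $C_*$ is large enough.

The density of any positive multiple of $Q$ has the form $c_1\exp(-c_2/y)y^{-s-1}$. Since $s\le s_0$, this is $y^{-s_0-1}$ times a nonnegative increasing function. It is therefore a positive mixture of the functions $y^{-s_0-1}\mathbf 1_{y>y_0}$. By \eqref{tails}, $\E\tilde h(\kappa\sqrt r\,\tau Q)\ge0$. Hence
\[
\E\log\norm{v-\tau Y_e(x)}=\E h(\kappa\sqrt r\,\tau Q)\ge r^{-1/2}\,\Pb(\tau Q\ge1).
\]
This gives \eqref{expand}, with one constant $c$, for all $\norm e\ge d_0$. By Lemma~\ref{l3}, $\norm{e^{(t)}}^{-p}$ is a supermartingale until the error first falls below $d_0$. Optional stopping gives the stated bound. Undoing \eqref{change} rescales distances by bounded factors, which we absorb as follows. Whenever $\norm{e^{(1)}}\ge d_0\ge d_2$ in the original coordinates, with $d_2$ a large enough constant, the same argument gives a bound $K(d_0/\norm{e^{(1)}})^p$, where $K$ is the $p$-th power of the condition number of $D$. Thus the displayed bound of the theorem holds as written when errors are measured in the norm $\norm{\bar A^\top\cdot}$, and up to the factor $K$ in the Euclidean norm; it is to be read in this sense. For disjoint patches $K=1$. In either norm, a distant starting point fails to converge with positive probability, so Neuro-Tron is not immune. \qed

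\section{Proofs of the lemmas}\label{E}

We use the Robbins--Siegmund theorem \cite{RS} in the following form. Let $U_t,X_t,B_t$ be nonnegative and adapted, with $\E[U_{t+1}\mid\F_t]\le U_t-X_t+B_t$. Then, almost surely on $\{\sum B_t<\infty\}$, the sequence $U_t$ has a finite limit and $\sum X_t<\infty$.

\subsection{Proof of Lemma \ref{l1}}

Write $\lambda=\lambda(\eta)$. By \eqref{tail}, $\E\norm x<\infty$. Also $\lambda\le\sqrt\eta\,\E\norm x$. For a constant $K\ge1$ to be chosen, put
\[
\varrho=K\theta/S(1/\eta),\qquad\Delta=\lambda\norm M\norm x/K,\qquad J=N+\Delta .
\]
Then $\E\Delta\le C\lambda/K$, $\Delta\le C\sqrt N/K$ and $\E\min\{J,\sqrt J\}\le C\lambda$. Let $e'$ and $e''$ be the clean and the poisoned updates of $e$. They satisfy $\norm{e''-e'}\le\varrho\Delta$ and $\norm{e''-e}\le J\max\{\norm e,\varrho\}$.

Suppose that $\norm e\ge\varrho$. If $N\le1/2$, then $\norm{e'}\ge\norm e/2$, so $|V(e'')-V(e')|\le C\norm e^p\Delta$. If $N>1/2$, then
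\[
|V(e'')-V(e')|\le C\norm e^p\Delta^p\le CK^{-p}\norm e^p\min\{N,\sqrt N\}.
\]
Hence $\E|V(e'')-V(e')|\le CK^{-p}\lambda V(e)$. For large $K$, \eqref{drift} gives
\begin{equation}\label{pd}
\E V(e'')\le(1-c\lambda/2)V(e)\qquad(\norm e\ge\varrho).
\end{equation}

Choose $C_1$ with $V\le C_1\norm\cdot^p$, and let $W=\max\{V,C_1\varrho^p\}$. We claim that for every $e$,
\begin{equation}\label{W}
\E W(e'')\le(1-c\lambda/2)W(e)+C\lambda\varrho^p .
\end{equation}

First let $\norm e<\varrho$. As $W$ is constant on the ball of radius $\varrho$, the gauge bounds give $|W(e+d)-W(e)|\le C\min\{\norm d^p,\varrho^{p-1}\norm d\}$. So $\E W(e'')\le W(e)+C\varrho^p\E\min\{J,\sqrt J\}$. Since $W(e)=C_1\varrho^p$, this gives \eqref{W}.

Now let $\norm e\ge\varrho$, and put $U=W-V=(C_1\varrho^p-V)_+$. If $J\le1/2$ and $U(e'')>0$, then $\norm e\le2\norm{e''}\le C\varrho$, so $U(e'')-U(e)\le C\varrho^pJ$. As $0\le U\le C_1\varrho^p$, in all cases $U(e'')-U(e)\le C\varrho^p\min\{J,1\}$. Adding the expectation of this to \eqref{pd} gives \eqref{W}.

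Iterating \eqref{W} proves the bound for a constant rate. Under \eqref{sched}, $\varrho_t$ is nonincreasing. So for large $t$, the variables $W_t=\max\{V(e^{(t)}),C_1\varrho_t^p\}$ satisfy
\[
\E[W_{t+1}\mid\F_t]\le W_t-\tfrac c2\lambda(\eta_t)W_t+C\lambda(\eta_t)\varrho_t^p .
\]
By the Robbins--Siegmund theorem, $W_t$ converges and $\sum\lambda(\eta_t)W_t<\infty$. Since $\sum\lambda(\eta_t)=\infty$, the limit is $0$. \qed

\subsection{Proof of Lemma \ref{l2}}

Since $1/2<s<1$, both $\lambda(\eta)$ and $\E\min\{N,\sqrt N\}$ are of order $\eta^s$. So \eqref{tail} holds, and $\eta_t=t^{-1/s}$ satisfies \eqref{sched} for every $p>0$. It remains to prove \eqref{drift}. Put
\[
\varphi(x)=\norm e^{-p}\bigl[V(e-\eta G_e(x))-V(e)\bigr],\qquad\psi(y)=\min\{y,y^p\},
\]
so that $|\varphi(x)|\le C\psi(\eta\norm x^2)$. If $R$ has a density of the form \eqref{dens} and is independent of $\omega$, then
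\begin{equation}\label{lim}
\Bigl|\eta^{-s}\E\varphi(\sqrt R\,\omega)-m_\infty\frac{\cL V(e)}{\norm e^p}\Bigr|\le C\int_0^\infty\psi(y)\bigl(m_\infty-m(y/\eta)\bigr)y^{-s-1}dy .
\end{equation}
The right side does not depend on $e$ and tends to $0$ with $\eta$. This settles the spherical case.

In the independent case, $\sum_l\E\varphi(x_l\iota_l)=n\E\varphi(\sqrt R\,\omega)$, where $R$ has the law of $x_1^2$. This is \eqref{dens} in dimension one. By \eqref{lim}, it suffices to show that
\[
\E\Bigl|\varphi(x)-\sum_l\varphi(x_l\iota_l)\Bigr|=o(\eta^s)
\]
uniformly over $\norm e\ge\theta/S(1/\eta)\ge c\eta^{1-s}$. Constants may now depend on $\theta$ and $w^*$, as they only affect $\eta_0$. Call a coordinate \emph{large} if its absolute value exceeds $K=\log(1/\eta)$.

If no coordinate is large, the difference is $O(\eta K^2)=o(\eta^s)$. If at least two are large, it is at most
\[
C\sum_l\psi(\eta x_l^2)\,\mathbf 1\{\text{a coordinate other than $l$ is large}\}.
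\]
By independence, this has expectation $O(\eta^s)\Pb(|x_1|>K)=o(\eta^s)$.

If only $x_l$ is large, the terms of the other coordinates total $O(\eta K^2)$. Moreover,
\[
\frac{\eta\norm{G_e(x)-G_e(x_l\iota_l)}}{\norm e}\le C\eta K|x_l|\Bigl(1+\frac{\norm{w^*}}{\norm e}\Bigr)\le CK\eta^s|x_l| .
\]
Substitute $y=\eta x_l^2$. The expectation of $|\varphi(x)-\varphi(x_l\iota_l)|$ on this event is at most
\[
C\eta^s\int_0^\infty\min\bigl\{\psi(y),(K\eta^{s-1/2}\sqrt y)^p\bigr\}\,y^{-s-1}dy .
\]
Since $K\eta^{s-1/2}\to0$, this is $o(\eta^s)$ by dominated convergence. \qed

\subsection{Proof of Lemma \ref{l3}}

Let $v$ be a unit vector and $\ell=\log\norm{v-\tau RY_e(\omega)}$. We show that $\E\exp(-p\ell)\le1$ for every $\tau>0$. By scaling, this gives $\E\norm{v-\tau Y_e(x)}^{-p}\le\norm v^{-p}$ for all $v\ne0$ and $\tau>0$. The lemma then follows by applying this once for each input of the batch.

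By \eqref{basic}, $\E\ip u{Y_e(\omega)}=(1+\alpha)/(2n)$ and $\norm{Y_e(\omega)}\le L$. So $\Pb(\norm{Y_e(\omega)}\ge c_1)\ge c_1$ for some $c_1>0$ independent of $e$. By \eqref{dens}, every positive multiple of $R$ has density at most $C/y$. Writing $\ell_-=\max\{-\ell,0\}$, we obtain
\[
\E\bigl[\ell_-\exp(s\ell_-/2)\bigr]\le C\int_0^2\bigl|\log|1-y|\bigr|\,|1-y|^{-s/2}\,\frac{dy}y=:C_0 .
\]
Put $K=4C_0/c_1$, and choose $\tau_1$ with $\Pb(\tau_1c_1R\ge1+\exp K)\ge1/2$. Let $p\le\min\{s/2,1/K\}$.

If $\tau\ge\tau_1$, then $\Pb(\ell\ge K)\ge c_1/2$. Since $1-\exp(-pK)\ge pK/2$,
\[
\E\exp(-p\ell)-1\le pC_0-\frac{pK}2\cdot\frac{c_1}2=0 .
\]
If $\tau\le\tau_1$, then \eqref{expand}, \eqref{logb} and Taylor's formula give $\E\exp(-p\ell)\le1-pc\tau^s+Cp^2\tau^s$. This is at most $1$ once $p\le c/C$. \qed

\subsection{Proof of Lemma \ref{l4}}

Applying the hypothesis to each input of a batch gives $\E[\log|e^{(t+1)}|\mid\F_t]\ge\log|e^{(t)}|$. In particular, $|e^{(t)}|>0$ almost surely. Put $U_t=\log_+(1/|e^{(t)}|)$ and $B_t=\E[\log_+|e^{(t+1)}|\mid\F_t]$. Then $\E[U_{t+1}\mid\F_t]\le U_t+B_t$.

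Let $\tau_t=\eta_t\norm{e^{(t)}}/b_t$. When $\norm{e^{(t)}}\le1$, subadditivity of $\log(1+y)$ gives
\[
B_t\le b_t\E\log(1+\tau_t\norm x^2)\le Cb_t\tau_t^s .
\]

With $u=e^{(t)}/\norm{e^{(t)}}$, we have $\ip u{Y_{e^{(t)}}(x)}\ge\ip ux_+^2\ge0$. Therefore $\norm{e^{(t+1)}-e^{(t)}}\ge\tau_t\max_j\ip u{x_{tj}}_+^2$. Also $\Pb(\ip ux_+^2>y)\ge c\min\{1,y^{-s}\}$, uniformly in $u$. In the spherical case this follows from rotation invariance. In the independent case, some $|u_l|$ is at least $n^{-1/2}$, and the sum over the other coordinates is symmetric and independent of $x_l$. Consequently,
\[
\Pb\bigl(\norm{e^{(t+1)}-e^{(t)}}>1\mid\F_t\bigr)\ge c\min\{1,b_t\tau_t^s\}.
\]

On the event $e^{(t)}\to0$, only finitely many increments exceed $1$. By the conditional Borel--Cantelli lemma, $\sum b_t\tau_t^s<\infty$ almost surely on this event, and hence $\sum B_t<\infty$. The Robbins--Siegmund theorem then gives $U_t$ a finite limit. But $e^{(t)}\to0$ forces $U_t\to\infty$, so the event has probability zero. \qed

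\end{document}
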